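# Sharp error bounds for the nearest $S^\top S$-orthogonal matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $S^\top S$-SVD of Palitta and Simoncini yields an inexpensive substitute $P$ for the orthogonal matrix $T$ nearest to $A\in\mathbb R^{m\times n}$. For a sketch $S$ of distortion $\varepsilon$, they bound $\|A-P\|_2$ in terms of $\|A-T\|_2$, with both a multiplicative and an additive loss. We determine the worst case exactly for every $A$ of full column rank. The loss is purely additive and at most $\sqrt2\,((1-\varepsilon)^{-1/2}-1)$, and the constant $\sqrt2$ is best possible.

We then bound the distance between the two minimizers. The embedding property alone allows $\|P-T\|_2$ to be of order $\min\{1,\varepsilon\log n\}$. We prove that standard random sketches avoid the logarithm. A sub-Gaussian sketch with the optimal number $O(\varepsilon^{-2}(n+\log(1/\delta)))$ of rows gives $\|P-T\|_2\le\varepsilon$ with probability at least $1-\delta$, whatever the conditioning of $A$. Corresponding results are proved for subsampled trigonometric transforms and for the randomized QR factorization.

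## 1. Introduction

Given $A\in\mathbb R^{m\times n}$ of rank $n$, the problem
$$
\min_{Q^\top Q=I}\|A-Q\|_*,\qquad *=2,F, \tag{1.1}
$$
considered by Björck and Bowie [3], is solved by the orthogonal polar factor $T$ of $A$. To lower the cost, Palitta and Simoncini [22] take a sketching matrix $S\in\mathbb R^{s\times m}$ and solve instead
$$
\min_{Q^\top S^\top SQ=I}\|S(A-Q)\|_* . \tag{1.2}
$$
Their tool, which builds on [9], is the $S^\top S$-SVD $A=W\Theta V^\top$, where $SW$ and $V$ are orthogonal and $\Theta$ is diagonal.

Their main result on (1.2) has two parts. First, $P=WV^\top$ is optimal among the feasible matrices with the same range as $A$ [22, Theorem 5.1]. Second, if $S$ has distortion $\varepsilon$ on that range, then [22, Proposition 5.3]
$$
\|A-T\|_2-\frac{\varepsilon}{1-\varepsilon}\le\|A-P\|_2\le\frac{1+\varepsilon}{1-\varepsilon}\|A-T\|_2+\frac{\varepsilon}{1-\varepsilon}. \tag{1.3}
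$$
The distance $\|P-T\|_2$ is examined there only numerically.

We strengthen this result in two ways. Theorem 3.1 gives, for each $A$, the exact maximum of $\|A-P\|_2$ over all sketches of distortion $\varepsilon$. It implies
$$
\|A-T\|_2-\eta\le\|A-P\|_2\le\|A-T\|_2+\sqrt2\,\eta,\qquad \eta=(1-\varepsilon)^{-1/2}-1, \tag{1.4}
$$
and neither coefficient of $\eta$ can be improved. Our main result, Theorem 5.1, shows that for standard random sketches the minimizers themselves are close:
$$
\|P-T\|_2\le\varepsilon . \tag{1.5}
$$
For sub-Gaussian sketches this takes no more rows, up to a constant factor, than any oblivious sketch needs just to have distortion $\varepsilon$.

The closest earlier work on (1.5) is in relative perturbation theory. Li [16] bounded the change of the polar factor under multiplicative perturbations in the Frobenius norm, independently of the conditioning. In the 2-norm, the first-order bound of Mathias [19] for the matrix square root contains a factor of order $\log n$, and the same factor occurs for Cholesky factors [6]. We show that this factor is unavoidable in our problem if only the distortion is known. An argument based on distortion alone therefore needs $\log^2n$ times as many rows, and Theorem 5.1 removes this loss.

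Recent work on sketched orthogonality [4, 7] bounds singular values and condition numbers of the computed factors. Anisotropic local laws [14, 18] control individual bilinear forms of a resolvent. Neither type of estimate gives (1.5), and to our knowledge Theorems 3.1 and 5.1 are new.

The paper is organized as follows. Section 2 reduces the problem to $n\times n$ matrices, and section 3 proves (1.4). Section 4 derives a representation of $P-T$ and determines what the embedding property implies about it. Section 5 treats random sketches, and section 6 contains our conclusions.

*Notation.* A tall matrix with orthonormal columns is called orthogonal. We write $\|\cdot\|$ for the Euclidean norm and the induced 2-norm, $\preceq$ for the semidefinite order, and $e_j$ for the coordinate vectors. For a random scalar, vector or matrix, $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. Throughout, $A$ has full column rank and thin SVD $A=U\Sigma Y^\top$, with $\sigma_1\ge\dots\ge\sigma_n>0$. Thus $T=UY^\top$. All statements refer to exact arithmetic.

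## 2. Subspace embeddings and the randomized polar decomposition

**Definition 2.1.** For $\varepsilon\in(0,1)$, the matrix $S$ is an *$\varepsilon$-embedding* if $(1-\varepsilon)\|v\|^2\le\|Sv\|^2\le(1+\varepsilon)\|v\|^2$ for all $v\in\operatorname{Range}(A)$.

Set
$$
G=U^\top S^\top SU,\qquad E=G-I .
$$
Then $S$ is an $\varepsilon$-embedding exactly when $\|E\|\le\varepsilon$. Every positive definite $G$ occurs, for instance with $S=G^{1/2}U^\top$.

Let $G$ be positive definite. Since $SA=(SW)\Theta V^\top$ is an SVD,
$$
P=A(A^\top S^\top SA)^{-1/2}=UZY^\top,\qquad Z=\Sigma(\Sigma G\Sigma)^{-1/2}. \tag{2.1}
$$
Hence $\|A-P\|=\|\Sigma-Z\|$ and $\|P-T\|=\|Z-I\|$.

**Lemma 2.2.** *The matrix $Z$ is the only one for which $ZZ^\top=G^{-1}$ and $Z\Sigma$ is symmetric positive definite. If $G$ is fixed, $\Sigma=\operatorname{diag}(1,t,\dots,t^{n-1})$ and $t\downarrow0$, then $Z$ tends to the upper triangular matrix $Z_*$ with positive diagonal such that $Z_*Z_*^\top=G^{-1}$.*

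*Proof.* The matrix in (2.1) has both properties. Conversely, they imply that $H=Z^{-1}\Sigma=\Sigma(Z\Sigma)^{-1}\Sigma$ is symmetric positive definite with $H^2=H^\top H=\Sigma G\Sigma$. This determines $Z$.

For the second claim, $Z$ stays bounded, has positive diagonal, and satisfies $Z_{ij}=t^{i-j}Z_{ji}$. Every limit point is therefore an upper triangular factor of $G^{-1}$ with nonnegative diagonal, and there is only one such factor. $\square$

**Remark 2.3.** The optimality statement of [22] holds without the restriction on the range, and for every unitarily invariant norm $|||\cdot|||$. Indeed, if $SQ$ is orthogonal, Mirsky's inequality [20] bounds $|||SA-SQ|||$ below by the norm of a matrix with singular values $|\Theta_{ii}-1|$. One such matrix is $S(A-P)=SW(\Theta-I)V^\top$.

## 3. The distance from $A$

For an $\varepsilon$-embedding, the singular values of $P$ lie between $a=(1+\varepsilon)^{-1/2}$ and $b=(1-\varepsilon)^{-1/2}$. Given $0<\alpha\le\beta$, in this section we write
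$$
p=\frac{\beta+\alpha}2,\qquad q=\frac{\beta-\alpha}2,\qquad c=\frac{b+a}2,\qquad r=\frac{b-a}2,
$$
and
$$
L_1(\psi)=\Big(p^2+c^2-2\sqrt{p^2c^2-q^2r^2\sin^2\psi}\Big)^{1/2},\qquad L_2(\psi)=\big(q^2+r^2+2qr\cos\psi\big)^{1/2}.
$$

**Theorem 3.1.** *If the singular values of $A$ lie in $[\alpha,\beta]$, then every $\varepsilon$-embedding satisfies*
$$
\|A-P\|\le\max_{\psi}\,\big(L_1(\psi)+L_2(\psi)\big). \tag{3.1}
$$
*If $n\ge2$, $\alpha=\sigma_n$ and $\beta=\sigma_1$, then some $\varepsilon$-embedding attains equality.*

*Proof.* Let $M\#N=M^{1/2}(M^{-1/2}NM^{-1/2})^{1/2}M^{1/2}$ be the geometric mean of two positive definite matrices, and put $\Psi(M,N)=M+N-2\,M\#N$. By (2.1), $Z\Sigma=\Sigma^2\#G^{-1}$, so
$$
(\Sigma-Z)(\Sigma-Z)^\top=\Psi(\Sigma^2,G^{-1}). \tag{3.2}
$$
The geometric mean is jointly concave in the semidefinite order [1]. Hence $\lambda_{\max}(\Psi(M,N))$ is convex on the set $\alpha^2I\preceq M\preceq\beta^2I$, $a^2I\preceq N\preceq b^2I$. Every pair in this set is a convex combination of pairs
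$$
M=\alpha^2I+(\beta^2-\alpha^2)\Pi,\qquad N=a^2I+(b^2-a^2)\Pi',
$$
with orthogonal projectors $\Pi,\Pi'$, so it suffices to consider these.

In a suitable orthonormal basis, two orthogonal projectors are block diagonal with blocks of order one or two, and both have rank one in each block of order two [11]. A block of order one contributes at most $|p-c|+q+r=L_1(0)+L_2(0)$ to $\lambda_{\max}(\Psi)^{1/2}$. By (3.2), it remains to compute $\|\Sigma-Z\|$ when $\Sigma=\operatorname{diag}(\beta,\alpha)$, $Z$ has singular values $b,a$, and $Z\Sigma$ is symmetric positive definite.

Identify $\mathbb R^2$ with $\mathbb C$. The real linear map $z\mapsto\lambda z+\mu\bar z$ has singular values $\big||\lambda|\pm|\mu|\big|$, determinant $|\lambda|^2-|\mu|^2$ and trace $2\operatorname{Re}\lambda$. It is symmetric exactly when $\lambda$ is real. Since $\det Z>0$,
$$
\Sigma z=pz+q\bar z,\qquad Zz=ce^{\mathrm i\phi}z-re^{\mathrm i\psi}\bar z
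$$
for some $\phi,\psi$. The coefficient of $z$ in $Z\Sigma z$ is $pce^{\mathrm i\phi}-qre^{\mathrm i\psi}$, and $Z\Sigma$ is symmetric positive definite exactly when this number is real and positive. As $pc>qr$, this means
$$
pc\sin\phi=qr\sin\psi,\qquad\cos\phi>0. \tag{3.3}
$$
Therefore
$$
\|\Sigma-Z\|=|p-ce^{\mathrm i\phi}|+|q+re^{\mathrm i\psi}|=L_1(\psi)+L_2(\psi),
$$
which proves (3.1).

For equality, take a maximizing $\psi$, solve (3.3) for $\phi$, and form the corresponding $2\times2$ matrix $Z$. Let $G$ equal $(ZZ^\top)^{-1}$ on coordinates $1$ and $n$, and the identity on the others. By Lemma 2.2, this $G$ attains the bound. $\square$

The next corollary gives an explicit form of the bound.

**Corollary 3.2.** *Let $d=\|A-T\|$ and $\eta=(1-\varepsilon)^{-1/2}-1$. For every $\varepsilon$-embedding,*
$$
d-\eta\le\|A-P\|\le d+\eta\sqrt{1+\min\{d,1\}^2}.
$$
*In particular (1.4) holds, and both its coefficients of $\eta$ are best possible.*

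*Proof.* We have $c^2-r^2=ab\ge1$. Thus $h=c-1$ satisfies $h\ge r^2/(c+1)$, and $h+r=\eta$. In particular $1-a\le\eta$, so $P$ is within $\eta$ of its own orthogonal polar factor. The optimality of $T$ now gives the lower bound.

For the upper bound, first let $d<1$. Apply Theorem 3.1 with $p=1$ and $q=d$. Setting $w=dr\sin\psi$, we have $c^2-w^2\ge1$, whence
$$
L_1^2=h^2+\frac{2w^2}{c+\sqrt{c^2-w^2}}\le h^2+\frac{2w^2}{c+1}.
$$
Write $L_2=d+rz$ with $|z|\le1$, and set $y=dr\sqrt{1-z^2}$. Then
$$
4w^2=\big((d+r)^2-L_2^2\big)\big(L_2^2-(d-r)^2\big)=r^2(1-z^2)\big((2d+rz)^2-r^2\big)\le4(y^2+yr^2).
$$
It follows that $L_1^2\le h^2+y^2+2yh$, and so
$$
L_1+L_2\le d+h+r\big(z+d\sqrt{1-z^2}\big)\le d+\eta\sqrt{1+d^2}.
$$

If $d\ge1$, then $\sigma_1=1+d$. For $0<\theta<2/\sigma_1$, the matrix $\theta A$ has the same factors $P$ and $T$, and $\|\theta A-T\|<1$. Hence $\|A-P\|\le(1-\theta)\sigma_1+1+\sqrt2\,\eta$. Letting $\theta\uparrow2/\sigma_1$ gives the claim.

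The lower bound is attained for $A=(1+d)T$, $d\ge\eta$ and $G=(1-\varepsilon)I$. For the upper bound, fix $d\in(0,1)$ and take $\sigma_1=1+d$, $\sigma_n=1-d$. As $\varepsilon\to0$ we have $h=O(\varepsilon^2)$ and
$$
L_1+L_2=d+\eta(d|\sin\psi|+\cos\psi)+O(\varepsilon^2).
$$
By Theorem 3.1 the worst case is $d+\eta\sqrt{1+d^2}+O(\varepsilon^2)$, and $d$ can be arbitrarily close to $1$. $\square$

**Example 3.3.** In [22, Example 5.4], $\|A-T\|=24.77$ and $\varepsilon=0.5$. For these values (1.3) places $\|A-P\|$ in $[23.77,\,75.31]$, whereas (1.4) places it in $[24.35,\,25.36]$. The values measured in [22] range from $24.74$ to $24.99$. $\diamond$

## 4. The distance between the two minimizers

We first express $Z-I$ through resolvents. For $\tau>0$ and $j=1,\dots,n$, define
$$
D_j=\tau^2\sigma_j^2\Sigma^{-2},\qquad R_j=(G+D_j)^{-1},\qquad N(\tau)=[R_1Ee_1,\dots,R_nEe_n].
$$
Let $\mu$ be the probability measure on $(0,\infty)$ with density $2/(\pi(1+\tau^2))$.

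**Lemma 4.1.** *If $G$ is positive definite, then $I-N(\tau)$ has columns $(1+\tau^2)R_je_j$, and*
$$
I-Z=\int N(\tau)\,d\mu(\tau).
$$

*Proof.* The first claim follows from $(G+D_j)e_j=Ee_j+(1+\tau^2)e_j$. The formula $M^{-1/2}=\frac2\pi\int_0^\infty(M+t^2I)^{-1}dt$ and the substitution $t=\tau\sigma_j$ give
$$
Ze_j=\frac2\pi\int_0^\infty(G+t^2\Sigma^{-2})^{-1}e_j\,\frac{dt}{\sigma_j}=\int(1+\tau^2)R_je_j\,d\mu(\tau).\qquad\square
$$

Each column of $N(\tau)$ involves a different resolvent, but the resolvents increase with $j$. This lets us adapt the classical dyadic treatment of triangular truncation [15].

**Lemma 4.2.** *Let $\|E\|<1$ and $g=\|G^{-1}\|$. Then*
$$
\|N(\tau)\|\le g\,\|E\|\log_2(4n). \tag{4.1}
$$
*Moreover, there are sets $\mathcal F_\ell$, $0\le\ell\le\log_2(2n)$, depending only on $\Sigma$ and $\tau$, such that*
$$
\|N(\tau)\|\le\sqrt g\,\sum_\ell\ \max_{(B,\Pi)\in\mathcal F_\ell}\big(\|BE\Pi\|+g\,\|EB\|\,\|E\Pi\|\big). \tag{4.2}
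$$
*Each $\mathcal F_\ell$ consists of at most $2n$ pairs of diagonal matrices with 2-norm at most $1$ and squared Frobenius norm at most $2^\ell$. An empty maximum is read as zero.*

*Proof.* For diagonal $\Gamma$ with $0\preceq\Gamma\preceq I$, let
$$
\mathcal R(\Gamma)=(I+\Gamma E)^{-1}\Gamma=\Gamma(I+E\Gamma)^{-1}.
$$
For invertible $\Gamma$ this equals $(G+\Gamma^{-1}-I)^{-1}$. By continuity, $\mathcal R(\Gamma)$ is always symmetric, increases with $\Gamma$, and lies between $0$ and $G^{-1}$.

We have $R_j=\mathcal R((I+D_j)^{-1})$. The matrices $(I+D_j)^{-1}$ increase with $j$ and have trace at most $n$. Join $0$ and these matrices consecutively by segments, and insert one point for each positive integer value taken by the trace. This produces a chain
$$
0=\Gamma_0\preceq\Gamma_1\preceq\dots\preceq\Gamma_{n'},\qquad n'\le2n,\qquad\operatorname{tr}(\Gamma_i-\Gamma_{i-1})\le1,
$$
with $R_j=\mathcal R(\Gamma_{\pi(j)})$ for indices $1\le\pi(1)<\dots<\pi(n)$.

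Say that $i\in\{1,\dots,n'\}$ has level $\ell$ if it is an odd multiple of $2^\ell$. In that case set
$$
\Delta_i=\mathcal R(\Gamma_i)-\mathcal R(\Gamma_{i-2^\ell})\succeq0,\qquad B_i=(\Gamma_i-\Gamma_{i-2^\ell})^{1/2},
$$
and let $\Pi_i$ project onto the coordinates $j$ with $i\le\pi(j)<i+2^\ell$. The set $\mathcal F_\ell$ of pairs $(B_i,\Pi_i)$ of level $\ell$ has the stated size and norm bounds.

Remove the nonzero binary digits of $\pi(j)$ one at a time, starting from the lowest. This writes $R_j$ as the telescoping sum of those $\Delta_i$ for which $\Pi_ie_j=e_j$. Therefore
$$
N(\tau)=\sum_i\Delta_iE\Pi_i .
$$
Within one level, the $\Pi_i$ have mutually orthogonal ranges and $\sum\Delta_i\preceq G^{-1}$. For unit vectors $u,v$, the Cauchy–Schwarz inequality then gives $\sum\|\Delta_i^{1/2}u\|\,\|\Pi_iv\|\le\sqrt g$. So the sum over one level has norm at most
$$
\sqrt g\,\max_i\|\Delta_i^{1/2}E\Pi_i\|.
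$$
This is at most $g\|E\|$, which proves (4.1).

Finally, put $\mathcal E(\Gamma)=E-E\mathcal R(\Gamma)E=E(I+\Gamma E)^{-1}=(I+E\Gamma)^{-1}E$. The two expressions for $\mathcal R$ give
$$
\Delta_i=(I+\Gamma_iE)^{-1}B_i^2(I+E\Gamma_{i-2^\ell})^{-1},
$$
so $E\Delta_iE=\mathcal E(\Gamma_i)B_i^2\,\mathcal E(\Gamma_{i-2^\ell})$. Consequently
$$
\|\Delta_i^{1/2}E\Pi_i\|^2\le\|B_i\mathcal E(\Gamma_i)\Pi_i\|\,\|B_i\mathcal E(\Gamma_{i-2^\ell})\Pi_i\|\le\big(\|B_iE\Pi_i\|+g\|EB_i\|\,\|E\Pi_i\|\big)^2,
$$
and (4.2) follows. $\square$

The following proposition is the counterpart for our problem of the logarithmic bounds in [6, 19]. It shows that (1.5) cannot be deduced from Definition 2.1, even up to a constant factor.

**Proposition 4.3.** *Every $\varepsilon$-embedding satisfies $\|P-T\|\le\frac{\varepsilon}{1-\varepsilon}\log_2(4n)$. Conversely, for all $m\ge n\ge2$ and $\varepsilon\in(0,1)$, there are a matrix $A$ and an $\varepsilon$-embedding with*
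$$
\|P-T\|\ge\tfrac1{48}\min\{1,\varepsilon\log n\}.
$$

*Proof.* The upper bound follows from Lemma 4.1 and (4.1).

For the lower bound, let $J$ be the $n\times n$ upper shift matrix, and set $M=\sum_{k\text{ odd}}(-1)^{(k-1)/2}J^k/k$. The symmetric part of $M$ is the Toeplitz matrix with symbol $\sum_{k\text{ odd}}(-1)^{(k-1)/2}\cos(k\phi)/k$, which equals $\pm\pi/4$ almost everywhere. Its norm is thus below $1$, so $\|e^{\theta M}\|\le e^{|\theta|}$ for real $\theta$.

Evaluating the quadratic form of $M$ at the complex unit vector $(\mathrm i^{\,j}/\sqrt n)_j$ gives
$$
\|M\|\ge\sum_{k\text{ odd},\ k<n}\frac{1-k/n}{k}\ge\frac{\log n-1}2 .
$$
Since also $\|M\|\ge1$, we obtain $\|M\|\ge\frac13\log n$.

Take $\theta=\min\{\varepsilon/4,1/\|M\|\}$, $Z_*=e^{\theta M}$ and $G=(Z_*Z_*^\top)^{-1}$. The eigenvalues of $G$ lie in $[e^{-\varepsilon/2},e^{\varepsilon/2}]\subset[1-\varepsilon,1+\varepsilon]$. As $\theta\|M\|\le1$, the exponential series gives
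$$
\|Z_*-I\|\ge(3-e)\,\theta\|M\|>\tfrac1{48}\min\{1,\varepsilon\log n\}.
$$
The matrix $Z_*$ is unit upper triangular, so Lemma 2.2 with small $t$ completes the proof. $\square$

## 5. The nearest $S^\top S$-orthogonal matrix for random sketches

We consider two families of sketches, drawn independently of $A$.

A sketch is *$K$-sub-Gaussian* if the entries $\xi$ of $\sqrt s\,S$ are independent, with $\mathbb E\xi=0$, $\mathbb E\xi^2=1$ and $\mathbb E\exp(\xi^2/K^2)\le2$. Gaussian and random sign matrices are examples.

A *subsampled trigonometric transform* consists of $s$ rows of $\sqrt{m/s}\,F\Omega$, chosen uniformly at random, with or without replacement. Here $F$ is a fixed $m\times m$ orthogonal matrix with $|F_{ij}|\le\sqrt{2/m}$. The matrix $\Omega$ is diagonal with independent random signs, and is independent of the sampling. This family includes the randomized cosine transform used in [22].

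**Theorem 5.1.** *Let $A\in\mathbb R^{m\times n}$ have rank $n$, and let $\varepsilon,\delta\in(0,1/2]$. Assume one of the following.*

*(a) $S$ is $K$-sub-Gaussian and*
$$
s\ge C\varepsilon^{-2}\big(n+\log(1/\delta)\big).
$$

*(b) $S$ is a subsampled trigonometric transform and, with $\lambda=2+\log(m/\delta)$,*
$$
s\ge C\varepsilon^{-2}\big(n+\lambda\log^2\lambda\big)\log(n/\delta).
$$

*Then, with probability at least $1-\delta$, $S$ is an $\varepsilon$-embedding and*
$$
\|P-T\|\le\varepsilon .
$$
*The constant $C$ depends only on $K$ in case (a), and is absolute in case (b).*

The size in (a) is optimal. If $\|P-T\|\le\varepsilon$, then the eigenvalues of $G^{-1/2}$ lie in $[1-\varepsilon,1+\varepsilon]$, so $S$ has distortion $O(\varepsilon)$. For small $\varepsilon$ and $\delta<1/3$, a distribution that achieves this for every $A$ needs $s=\Omega(\min\{m,\varepsilon^{-2}(n+\log(1/\delta))\})$ [21].

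When $n\ge\lambda\log^2\lambda$, the size in (b) has the same order as the standard sufficient size $\varepsilon^{-2}(n+\lambda)\log(n/\delta)$ for the embedding property alone [22, 26].

The two cases are proved in sections 5.1 and 5.2. The symbol $\lesssim$ hides constants that depend at most on $K$. Both proofs use the Hanson–Wright inequality [24]. Let $\xi$ have independent entries as in the definition of a $K$-sub-Gaussian sketch. Then, for fixed $M$ and $p\ge1$,
$$
\|\xi^\top M\xi-\operatorname{tr}M\|_{L^p}\lesssim\sqrt p\,\|M\|_F+p\|M\|,\qquad\|M\xi\|_{L^p}\lesssim\|M\|_F+\sqrt p\,\|M\|. \tag{5.1}
$$
The same bounds then hold with $U^\top\xi$ in place of $\xi$.

### 5.1. On sub-Gaussian sketches

We reveal the rows of $S$ one at a time. The contribution of the unrevealed rows is replaced by a multiple of the identity, chosen so that each resolvent has almost no drift. The equation defining this multiple and the rank-one updates are standard in random matrix theory [25], and related arguments were applied to sketching in [5]. Moving a shift to cancel the drift is a discrete form of the method of characteristics [27]. The additional point here is that the increments of the whole matrix of columns $(1+\tau^2)R_je_j$ are controlled by its own 2-norm, so that a stopping argument applies.

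We use Bernstein's inequality for martingales (see [28, Theorem 2.19]) in the following form. Let $\zeta_1,\dots,\zeta_s$ be adapted. Suppose that, conditionally on the past, $|\mathbb E\zeta_k|\le\nu$ and $\|\zeta_k\|_{L^p}\le Lp$ for all $p\ge1$. Then, for $0<t\le s$, with probability at least $1-2e^{-t}$,
$$
\Big|\frac1s\sum_k\zeta_k\Big|\lesssim\nu+L\sqrt{t/s}. \tag{5.2}
$$

*Proof of Theorem 5.1(a).* Put $t=7n+\log(1/\delta)$ and $\omega=\sqrt{t/s}$. By enlarging $C$, we can make $\omega/\varepsilon$ smaller than any prescribed constant depending on $K$. Write $G=\frac1s\sum_{k=1}^sx_kx_k^\top$, where the vectors $x_k=\sqrt s\,U^\top S^\top e_k$ are independent and satisfy (5.1). Until the last step, $\tau>0$ is fixed.

*Step 1: the process.* For each $j$, choose $\gamma_j\in[1-n/s,1]$ such that
$$
\gamma_j\Big(1+\frac1s\operatorname{tr}(\gamma_jI+D_j)^{-1}\Big)=1. \tag{5.3}
$$
Such a number exists because the left side is at most $1$ at the left endpoint and at least $1$ at the right endpoint. Define
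$$
E_k=\frac1s\sum_{i\le k}(x_ix_i^\top-I),\qquad G_{jk}=E_k+\Big(\frac ks+\gamma_j\frac{s-k}s\Big)I,\qquad R_{jk}=(G_{jk}+D_j)^{-1}.
$$
Let $Z_k$ have columns $z_{jk}=(1+\tau^2)R_{jk}e_j$. The matrix $Z_0$ is diagonal with entries $(1+\tau^2)/(\gamma_j+\tau^2)$, so $\|Z_0-I\|\le2n/s$. At the other end, $E_s=E$ and $Z_s=I-N(\tau)$.

Let $\kappa$ be the first $k$ at which one of the conditions
$$
\|E_k\|\le\tfrac14,\qquad\|Z_k\|\le2,\qquad\max_j|\operatorname{tr}(R_{jk}-R_{j0})|\le\sqrt s \tag{5.4}
$$
fails, and let $\kappa=s$ if none fails. The next step shows in particular that all the inverses exist for $k\le\kappa$.

*Step 2: one update.* Condition on $x_1,\dots,x_k$, assume $k<\kappa$, and write $x=x_{k+1}$. Moments in Steps 2 and 3 are conditional. We have
$$
G_{j,k+1}=G_{jk}-\frac{\gamma_j}sI+\frac1sxx^\top,\qquad G_{jk}-\frac{\gamma_j}sI\succeq\frac12I .
$$
Set
$$
\tilde R_j=\Big(G_{jk}-\frac{\gamma_j}sI+D_j\Big)^{-1},\qquad\beta_j=\Big(1+\frac1sx^\top\tilde R_jx\Big)^{-1}.
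$$
Then $0\preceq R_{jk}\preceq\tilde R_j\preceq2I$ and $\tilde R_j-R_{jk}=\frac{\gamma_j}s\tilde R_jR_{jk}$. Combining this identity with the Sherman–Morrison formula gives
$$
s(R_{j,k+1}-R_{jk})=\gamma_j\tilde R_j(I-xx^\top)\tilde R_j+(\gamma_j-\beta_j)\tilde R_jxx^\top\tilde R_j-\frac{\gamma_j^2}s\tilde R_j^2R_{jk}. \tag{5.5}
$$

Both $\gamma_j$ and $\beta_j$ lie in $(0,1]$, so (5.3) implies
$$
|\gamma_j-\beta_j|\le|\beta_j^{-1}-\gamma_j^{-1}|=\frac1s\big|x^\top\tilde R_jx-\operatorname{tr}R_{j0}\big|.
$$
By (5.4), $|\operatorname{tr}(\tilde R_j-R_{j0})|\le\sqrt s+4n/s$. Hence (5.1) yields
$$
\|\gamma_j-\beta_j\|_{L^p}\lesssim\min\Big\{1,\frac{\sqrt{pn}+p+\sqrt s}{s}\Big\}\lesssim\min\{1,\sqrt{p/s}\}. \tag{5.6}
$$
Let $\tilde Z$ have columns $\tilde z_j=(1+\tau^2)\tilde R_je_j$. Since $\|\tilde z_j-z_{jk}\|\le4/s$, we have $\|\tilde Z\|\le2+4\sqrt n/s\le3$.

*Step 3: the increments.* Fix unit vectors $u,v$. The three terms in (5.5) give
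$$
s\,u^\top(Z_{k+1}-Z_k)v=\chi_1+\chi_2+\chi_3 .
$$
The first is $\chi_1=\operatorname{tr}M-x^\top Mx$, where
$$
M=[\gamma_1v_1\tilde R_1u,\dots,\gamma_nv_n\tilde R_nu]\,\tilde Z^\top,\qquad\|M\|_F\le6 .
$$
Thus $\mathbb E\chi_1=0$ and $\|\chi_1\|_{L^p}\lesssim p$. The third satisfies $|\chi_3|\le8\sqrt n/s$. The second is
$$
\chi_2=\sum_jv_j(\gamma_j-\beta_j)(u^\top\tilde R_jx)(\tilde z_j^\top x).
$$
Applying Hölder's inequality to each summand, with (5.1) and (5.6), gives
$$
\mathbb E|\chi_2|\lesssim s^{-1/2}\sum_j|v_j|\le\sqrt{n/s}.
$$
For the higher moments we use the Cauchy–Schwarz inequality in $j$, and then the inequalities of Hölder and Minkowski with $\sum_jv_j^2=1$:
$$
\|\chi_2\|_{L^p}\le\|\tilde Z^\top x\|_{L^{2p}}\max_j\|(\gamma_j-\beta_j)\,u^\top\tilde R_jx\|_{L^{2p}}\lesssim(\sqrt n+\sqrt p)\min\{1,\sqrt{p/s}\}\sqrt p\lesssim p .
$$
So $s\,u^\top(Z_{k+1}-Z_k)v$ satisfies the hypotheses of (5.2) with $\nu\lesssim\omega$ and $L\lesssim1$.

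By (5.1), the increment $s\,u^\top(E_{k+1}-E_k)v$ satisfies them with $\nu=0$ and $L\lesssim1$. Finally, taking traces in (5.5) gives
$$
\|s\operatorname{tr}(R_{j,k+1}-R_{jk})\|_{L^p}\lesssim\sqrt{pn}+p+(n+p)\min\{1,\sqrt{p/s}\}+n/s\lesssim p\sqrt n .
$$
These increments satisfy the hypotheses with $\nu,L\lesssim\sqrt n$.

*Step 4: the process does not stop early.* Replace all increments by zero for $k\ge\kappa$. Take a $1/4$-net of the unit sphere of $\mathbb R^n$ with at most $9^n$ points. The norm of a matrix is at most twice the largest modulus of its bilinear form on this net.

Apply (5.2) to both bilinear forms for all pairs of net points, and to the $n$ traces. Except with probability $6\cdot81^ne^{-t}\le\delta/(2\sqrt n)$, we obtain
$$
\|E_\kappa\|\le C'\omega,\qquad\|Z_\kappa-I\|\le C'\omega,\qquad\max_j|\operatorname{tr}(R_{j\kappa}-R_{j0})|\le C'\sqrt n\le C'\omega\sqrt s,
$$
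where $C'$ depends only on $K$. We may assume $C'\omega\le\varepsilon/2\le1/4$. Then (5.4) holds at $\kappa$, which forces $\kappa=s$. Thus, for each fixed $\tau$,
$$
\|E\|\le\varepsilon/2\quad\text{and}\quad\|N(\tau)\|\le\varepsilon/2 \tag{5.7}
$$
with probability at least $1-\delta/(2\sqrt n)$.

*Step 5: integration in $\tau$.* By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ the set of $\tau$ for which (5.7) fails has $\mu$-measure at most $1/(2\sqrt n)$. On this event (5.7) holds for some $\tau$, so $\|E\|\le\varepsilon/2$. For every $\tau$ we then have
$$
\|N(\tau)\|\le\|N(\tau)\|_F\le2\sqrt n\,\|E\|\le\varepsilon\sqrt n .
$$
Lemma 4.1 now gives $\|P-T\|\le\varepsilon/2+\varepsilon\sqrt n/(2\sqrt n)=\varepsilon$. $\square$

### 5.2. On subsampled trigonometric transforms

Here we show that the terms of (4.2) are much smaller than $\varepsilon$ at most levels. The estimates follow the symmetrization method of Rudelson [23]. Let $\rho(M)$ be the largest Euclidean norm of a row of $M$, and let $\Lambda=\operatorname{diag}(\epsilon_1,\dots,\epsilon_s)$ contain independent random signs. We use four standard facts.

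1. *Sampling* [10, 13]. The expectation of a convex function of a sum of matrices sampled without replacement is at most its value for sampling with replacement.
2. *Symmetrization* [8, Lemma 8.4]. For independent $M_i$, $\|\sum(M_i-\mathbb EM_i)\|_{L^q}\le2\|\sum\epsilon_iM_i\|_{L^q}$.
3. *Decoupling* [8, Theorem 8.11]. For fixed $M_{il}$ and an independent copy $(\epsilon_l')$ of the signs, $\|\sum_{i\ne l}\epsilon_i\epsilon_lM_{il}\|_{L^q}\le4\|\sum_{i\ne l}\epsilon_i\epsilon_l'M_{il}\|_{L^q}$.
4. *The noncommutative Khintchine inequality* [17]. For fixed $M_i$ with at most $n$ rows and columns, and $q\ge2+\log n$,
$$
\Big\|\sum\epsilon_iM_i\Big\|_{L^q}\lesssim\sqrt q\,\max\Big\{\Big\|\sum M_iM_i^\top\Big\|,\Big\|\sum M_i^\top M_i\Big\|\Big\}^{1/2}.
$$

For fixed $M,M'\in\mathbb R^{s\times n}$, the last fact gives
$$
\|M^\top\Lambda M'\|_{L^q}\lesssim\sqrt q\,\big(\rho(M)\|M'\|+\|M\|\rho(M')\big). \tag{5.8}
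$$

**Lemma 5.2.** *Let $S$ be a subsampled trigonometric transform. Put $p=2+\log(n/\delta)$, $\lambda=2+\log(m/\delta)$ and $\omega_k=\sqrt{p(k+\lambda)/s}$, and assume $\omega_n\le1$. Let $B,B'$ be fixed diagonal matrices with 2-norm at most $1$ and squared Frobenius norm at most $k$. Then*
$$
\|BEB'\|_{L^{2p}}\lesssim\omega_k,\qquad\|EB\|_{L^{2p}}^2\lesssim\omega_k+\omega_n^2/p .
$$

*Proof.* Let $X=SU$ have rows $x_i^\top$. Conditionally on $\Omega$, the matrix $G=\sum x_ix_i^\top$ has mean $I$. By fact 1 we may assume sampling with replacement, so that the rows are conditionally independent.

Each row of $\sqrt m\,F\Omega UB$ is the image of the vector of signs in $\Omega$ under a matrix of Frobenius norm at most $\sqrt{2k}$ and 2-norm at most $\sqrt2$. Apply (5.1) with exponent $4\lambda\ge4p$. The maximum over the $m$ rows costs a factor $m^{1/(4\lambda)}\le e$, so
$$
\sqrt p\,\|\rho(XB)\|_{L^{4p}}\lesssim\omega_k . \tag{5.9}
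$$
Symmetrization, (5.8) and (5.9) give $\|BEB'\|_{L^{2p}}\lesssim\omega_k\|X\|_{L^{4p}}$. For $B=B'=I$ this implies
$$
\|X\|_{L^{4p}}^2\le1+\|E\|_{L^{2p}}\lesssim1+\|X\|_{L^{4p}} .
$$
Hence $\|X\|_{L^{4p}}\lesssim1$, and the first bound follows.

For the second bound, put $M=XB$. Symmetrization gives
$$
\|EB\|_{L^{2p}}^2\le4\|X^\top\Lambda M\|_{L^{2p}}^2=4\|M^\top\Lambda XX^\top\Lambda M\|_{L^p}.
$$
Condition on $X$, and let $H$ be the off-diagonal part of $XX^\top$. The diagonal part contributes at most $\rho(X)^2\|X\|^2$ to the last norm. We have $\|H\|\le\|X\|^2$, and row $i$ of $H$ has norm at most $\|X\|\,\|x_i\|$. Decoupling and (5.8) give
$$
\|M^\top\Lambda H\Lambda M\|_{L^p}\lesssim\sqrt p\,\Big(\rho(M)\|X\|^3+\|X\|\,\|\rho(H\Lambda'M)\|_{L^p}\Big),
$$
where $\Lambda'$ is an independent copy of $\Lambda$.

By fact 4, row $i$ of $H\Lambda'M$ has $L^p$ norm $\lesssim\sqrt p\,\rho(M)\|X\|\,\|x_i\|$. Also $\sum_i\|x_i\|^p\le\rho(X)^{p-2}\,n\|X\|^2$. Summing the $p$th powers over the rows yields
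$$
\begin{aligned}
\|\rho(H\Lambda'M)\|_{L^p}&\lesssim\rho(M)\|X\|\,\big(\sqrt p\,\rho(X)\big)^{1-2/p}\big(pn\|X\|^2\big)^{1/p}\\
&\lesssim\rho(M)\|X\|\big(\sqrt p\,\rho(X)+\|X\|\big),
\end{aligned}
$$
because $(pn)^{1/p}\lesssim1$. Thus, conditionally on $X$,
$$
\|M^\top\Lambda XX^\top\Lambda M\|_{L^p}\lesssim\rho(X)^2\|X\|^2+\sqrt p\,\rho(M)\|X\|^2\big(\|X\|+\sqrt p\,\rho(X)\big).
$$
Now take the $L^p$ norm over $X$. Hölder's inequality with four factors in $L^{4p}$, together with (5.9), bounds it by a constant times $\omega_n^2/p+\omega_k(1+\omega_n)$. $\square$

*Proof of Theorem 5.1(b).* Put $\omega=\sqrt{p(n+\lambda\log^2\lambda)/s}$. By enlarging $C$, we can make $\omega/\varepsilon$ smaller than any prescribed absolute constant. Since $\omega_n\lesssim\omega$, we may assume $\omega_n\le1$.

There are $O(\log\lambda)$ levels with $2^\ell\le\lambda$, and over the remaining levels $\omega_{2^\ell}$ grows geometrically. Hence
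$$
\sum_{0\le\ell\le\log_2(2n)}\omega_{2^\ell}\lesssim\sqrt{p/s}\,\big(\sqrt\lambda\log\lambda+\sqrt n\big)\lesssim\omega .
$$
Let $\mathbf 1$ be the indicator of the event $\|E\|\le1/2$, on which $g\le2$. The sets $\mathcal F_\ell$ in (4.2) are not random, and a maximum over at most $2n$ pairs costs a factor $(2n)^{1/p}\le e$ in $L^p$. Lemma 5.2 therefore gives, for every $\tau$,
$$
\|\mathbf 1\,N(\tau)\|_{L^p}\lesssim\sum_\ell\big(\omega_{2^\ell}+\omega_n^2/p\big)\lesssim\omega,
$$
since the number of levels is $O(p)$.

By Lemma 4.1 and Minkowski's inequality, $\|\mathbf 1\,(P-T)\|_{L^p}\lesssim\omega$. Lemma 5.2 also gives $\|E\|_{L^p}\lesssim\omega$. We may assume that both quantities are at most $\varepsilon/e$. By Markov's inequality, each of $\|E\|$ and $\mathbf 1\,\|P-T\|$ then exceeds $\varepsilon$ with probability at most $e^{-p}\le\delta/2$. $\square$

### 5.3. On other norms and randomized QR

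On the event of Theorem 5.1, each singular value of $P-T$ is at most $\varepsilon$. Hence, simultaneously for all unitarily invariant norms, $|||A-P|||$ differs from $|||A-T|||$ by at most $\varepsilon\,|||T|||$.

Because the theorem is uniform in $\Sigma$, it also applies to the randomized QR factorization [2]. Proposition 4.1 of [22] implies that the computed factor is close to some orthogonal matrix. The next result shows that it is close to the exact QR factor. For Gaussian sketches this can also be read from the classical Bartlett decomposition.

**Corollary 5.3.** *Let $A=QR=Q_SR_S$, where $Q$ and $SQ_S$ are orthogonal, and $R$ and $R_S$ are upper triangular with positive diagonal. Under either assumption of Theorem 5.1, with probability at least $1-\delta$ the second factorization exists and $\|Q_S-Q\|\le\varepsilon$.*

*Proof.* Apply Theorem 5.1 to $A_t=Q\operatorname{diag}(1,t,\dots,t^{n-1})$ for $t=1/2,1/3,\dots$. Each $A_t$ has polar factor $Q$, and $G=Q^\top S^\top SQ$ does not depend on $t$. By Fatou's lemma, with probability at least $1-\delta$ the conclusion of the theorem holds for infinitely many $t$.

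On this event $G$ is positive definite, and Lemma 2.2 gives $\|QZ_*-Q\|\le\varepsilon$. Since $Z_*^\top GZ_*=I$ and $A=(QZ_*)(Z_*^{-1}R)$, uniqueness of the factorization gives $Q_S=QZ_*$. $\square$

## 6. Conclusions

We have found the exact worst-case distance between $A$ and its nearest $S^\top S$-orthogonal matrix. As a result, the bounds (1.3) can be replaced by additive ones with best possible constants.

We have also shown that this matrix approximates the orthogonal polar factor itself in the 2-norm, for every full-rank $A$. An arbitrary embedding can lose a factor $\log n$ in this approximation. Sub-Gaussian sketches of optimal size lose only a constant, and so do subsampled trigonometric transforms of essentially their usual size.

The constants in Theorem 5.1 have not been optimized. For sparse embeddings with optimal parameters [12], our results give only the logarithmic bound of Proposition 4.3, and we do not know whether the logarithm can be removed in that case.

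## References

1. T. Ando, Concavity of certain maps on positive definite matrices and applications to Hadamard products, *Linear Algebra Appl.* 26 (1979).
2. O. Balabanov and L. Grigori, Randomized Gram–Schmidt process with application to GMRES, *SIAM J. Sci. Comput.* 44 (2022).
3. Å. Björck and C. Bowie, An iterative algorithm for computing the best estimate of an orthogonal matrix, *SIAM J. Numer. Anal.* 8 (1971).
4. J.-G. de Damas, From least squares to single-pass SVD: low-rank approximation with sketch-orthonormal bases, arXiv:2612.38750 (2026).
5. M. Dereziński, Z. Liao, E. Dobriban and M. W. Mahoney, Sparse sketches with small inversion bias, *Proc. COLT* (2021).
6. A. Edelman and W. F. Mascarenhas, On Parlett's matrix norm inequality for the Cholesky decomposition, *Numer. Linear Algebra Appl.* 2 (1995).
7. E. N. W. Epperly, D. Kressner and Y. Nakatsukasa, Randomized algorithms in numerical linear algebra for scientific computing, arXiv:2610.38157 (2026).
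8. S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.
9. A. C. Gilbert, J. Y. Park and M. B. Wakin, Sketched SVD: recovering spectral features from compressive measurements, arXiv:1211.0361 (2012).
10. D. Gross and V. Nesme, Note on sampling without replacing from a finite collection of matrices, arXiv:1001.2738 (2010).
11. P. R. Halmos, Two subspaces, *Trans. Amer. Math. Soc.* 144 (1969).
12. D. Heidary, SparseStack is an optimal oblivious subspace embedding, arXiv:2609.02978 (2026).
13. W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* 58 (1963).
14. A. Knowles and J. Yin, Anisotropic local laws for random matrices, *Probab. Theory Related Fields* 169 (2017).
15. S. Kwapień and A. Pełczyński, The main triangle projection in matrix spaces and its applications, *Studia Math.* 34 (1970).
16. R.-C. Li, Relative perturbation bounds for the unitary polar factor, *BIT* 37 (1997).
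17. F. Lust-Piquard and G. Pisier, Non commutative Khintchine and Paley inequalities, *Ark. Mat.* 29 (1991).
18. R. Ma and T. Misiakiewicz, The anisotropic local law for sample covariance matrices under quadratic-form concentration, arXiv:2609.09440 (2026).
19. R. Mathias, A bound for the matrix square root with application to eigenvector perturbation, *SIAM J. Matrix Anal. Appl.* 18 (1997).
20. L. Mirsky, Symmetric gauge functions and unitarily invariant norms, *Quart. J. Math.* 11 (1960).
21. J. Nelson and H. L. Nguyen, Lower bounds for oblivious subspace embeddings, *Proc. ICALP* (2014).
22. D. Palitta and V. Simoncini, $S^\top S$-SVD via sketching and the nearest $S^\top S$-orthogonal matrix, arXiv:2505.23582 (2025). Statement numbers refer to the June 2025 version.
23. M. Rudelson, Random vectors in the isotropic position, *J. Funct. Anal.* 164 (1999).
24. M. Rudelson and R. Vershynin, Hanson–Wright inequality and sub-gaussian concentration, *Electron. Commun. Probab.* 18 (2013).
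25. J. W. Silverstein and Z. D. Bai, On the empirical distribution of eigenvalues of a class of large dimensional random matrices, *J. Multivariate Anal.* 54 (1995).
26. J. A. Tropp, Improved analysis of the subsampled randomized Hadamard transform, *Adv. Adapt. Data Anal.* 3 (2011).
27. P. von Soosten and S. Warzel, Random characteristics for Wigner matrices, *Electron. Commun. Probab.* 24 (2019).
28. M. J. Wainwright, *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*, Cambridge University Press, 2019.
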